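# A Short Proof of the Limit Law for the Cross-Validation Period Estimator

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of the theorem of Sun, Hart, and Genton (2012) on the limiting distribution of the cross-validation (CV) estimator of an integer period, for a periodic sequence observed with independent, identically distributed Gaussian errors. One inequality, which treats correct and incorrect periods alike, shows that the estimator is bounded in probability. Only fixed candidate periods then need to be compared. The largest candidate may tend to infinity at any rate up to half the sample size $n$, whereas the original theorem requires it to be $o(\sqrt n)$. We also correct a covariance in the original statement, which omits a greatest common divisor.

KEY WORDS: Cross-validation; Model selection; Period; Projection; Tightness.

## 1. INTRODUCTION

Estimating the period of a noisy sequence is a model selection problem in which the candidate models are not nested and infinitely many of them are correct. We consider the model

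$$Y_t=\mu_t+\varepsilon_t,\qquad t=1,\ldots,n, \tag{1}$$

where $\mu_1,\mu_2,\ldots$ is a fixed sequence with smallest period $p\ge1$, and the errors are independent and identically distributed (iid) with mean 0 and variance $\sigma^2>0$.

Sun, Hart, and Genton (2012), hereafter SHG, estimate $p$ by minimizing a CV criterion over $1\le q\le M_n$. Their main theorem gives the limit law of the minimizer $\hat p$ when the errors are Gaussian, $M_n\to\infty$, and $M_n=o(\sqrt n)$. Their proof has three parts: a combinatorial lemma bounding the bias from below uniformly over the nonmultiples of $p$, exponential bounds summed over pairs of candidates, and an expansion of the criterion that is uniform over the multiples of $p$.

Our proof needs none of these uniform estimates. Completing a square shows that the bias of a candidate, together with its interaction with the noise, can lower the residual sum of squares by at most the square of one standard normal variable. Large candidates are therefore eliminated by a single chi-square bound, whether or not they are multiples of $p$. What remains is a finite problem. The argument covers every $M_n\to\infty$ with $M_n\le n/2$, which is the whole range on which the criterion is defined. The covariance printed by SHG must be corrected first, because no random variables have it; see Section 3.

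Several ingredients are borrowed. The normalized stack sums that produce the limit are those of SHG. Absorbing a cross term by adjoining the true mean to each model is a standard device in proofs of oracle inequalities; see Giraud (2021, chap. 2), and Birgé and Massart (2001) and Baraud, Giraud, and Huet (2009) for the surrounding theory. Our contribution is to use that device for tightness, so that a pointwise argument gives the limit law. Limit laws of a similar form for nested models appear in Shibata (1976), Woodroofe (1982), and Eubank and Hart (1992). Vogt and Linton (2014) proved consistency of a different, penalized least squares period estimator in the presence of a trend. We know of no proof of the SHG theorem other than the original one.

Section 2 defines the estimator, and Section 3 states the theorem and two corollaries. Section 4 has concluding remarks, and all proofs are in the Appendix.

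## 2. METHODOLOGY

### 2.1 The CV Period Estimator

For an integer $q$ with $1\le q\le n/2$, divide the time points into the *stacks*

$$I_{q,i}=\{1\le t\le n:\ t\equiv i \pmod q\},\qquad i=1,\ldots,q.$$

The stack sizes $k_{q,i}=|I_{q,i}|$ satisfy $k_{q,i}\ge2$ and $|k_{q,i}-n/q|<1$. (This is the meaning of $k_{q,i}$ in the Appendix of SHG; the verbal definition in their Section 2.1 is smaller by one.) Let $\bar Y_{qi}$ be the average of the data in $I_{q,i}$, and let $\bar Y_{qi}^{(t)}$ be the same average without $Y_t$. The criterion is

$$\mathrm{CV}(q)=\frac1n\sum_{i=1}^q\sum_{t\in I_{q,i}}\bigl(Y_t-\bar Y_{qi}^{(t)}\bigr)^2,$$

and $\hat p$ minimizes it over $\{1,\ldots,M_n\}$, with ties broken by any rule.

### 2.2 CV as a Weighted Residual Sum of Squares

Write $Y,\mu,\varepsilon$ for the vectors in $\mathbb R^n$ given by (1). Let $P_q$ replace each coordinate of a vector by its stack average. This is the orthogonal projection onto the $q$-dimensional space of vectors with period $q$. Put $R_q=\|Y-P_qY\|^2$.

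The usual leave-one-out identity reads $Y_t-\bar Y_{qi}^{(t)}=\{1+1/(k_{q,i}-1)\}(Y_t-\bar Y_{qi})$. Thus $n\,\mathrm{CV}(q)$ is the sum of squares $R_q$ with weight $\{1+1/(k_{q,i}-1)\}^2$ on stack $i$. Since $|k_{q,i}-n/q|<1$, it follows that

$$n\,\mathrm{CV}(q)\ge(1+q/n)^2R_q\qquad\text{for all } q\le n/2, \tag{2}$$

$$n\,\mathrm{CV}(q)=\{1+2q/n+O(n^{-2})\}R_q\qquad\text{for fixed } q. \tag{3}$$

These are the only properties of the criterion that we use.

## 3. LIMITING DISTRIBUTION OF THE CV ESTIMATOR

Let $\{Z_{m,i}: m\ge1,\ 1\le i\le pm\}$ be a mean-zero Gaussian family such that, with $g=\gcd(m,r)$,

$$\mathrm{cov}(Z_{m,i},Z_{r,i'})=\begin{cases}g/\sqrt{mr}&\text{if } pg \text{ divides } i-i',\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

Its existence is shown in the course of the proof. Taking $r=m$ shows that $Z_{m,1},\ldots,Z_{m,pm}$ are iid $N(0,1)$. Define $S_m=\sum_{i=1}^{pm}Z_{m,i}^2$.

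**Theorem 1.** *Assume model (1) with iid $N(0,\sigma^2)$ errors, and let $M_n\to\infty$ with $M_n\le n/2$ for all large $n$. Then*

$$\lim_{n\to\infty}P(\hat p\text{ is not a multiple of }p)=0, \tag{5}$$

*and, for $j=1,2,\ldots,$*

$$\lim_{n\to\infty}P(\hat p=jp)=P\left(\bigcap_{m=1}^\infty\{S_j-S_m+2p(m-j)\ge0\}\right). \tag{6}$$

*Moreover, $\tau(p)=\lim_{n\to\infty}P(\hat p=p)$ satisfies*

$$\tau(p)\ge1-P(S_1-S_2+2p<0)-\sum_{m=3}^\infty P\bigl(S_m>2p(m-1)\bigr). \tag{7}$$

This is Theorem 1 of SHG with a weaker condition on $M_n$ and one correction. Their conditions C1 and C2 give the same zero covariances as (4), since $i-i'=p(rs-m\ell)$ has a solution in nonnegative integers exactly when $pg$ divides $i-i'$. However, C2 gives the nonzero value as $1/\sqrt{mr}$ instead of $g/\sqrt{mr}$.

To see that the printed value is impossible, suppose it held and put

$$A=\frac{Z_{2,1}+Z_{2,1+p}}{\sqrt2},\qquad B=\frac{Z_{4,1}+Z_{4,1+p}+Z_{4,1+2p}+Z_{4,1+3p}}{2}.$$

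Each of $A$ and $B$ would have variance 1 and covariance 1 with $Z_{1,1}$, so $A=Z_{1,1}=B$ almost surely. Yet exactly four pairs of terms in $A$ and $B$ are correlated, which would give $\mathrm{cov}(A,B)=4\cdot8^{-1/2}/(2\sqrt2)=1/2$. The slip occurs in the last count of their proof: the common points of two stacks are spaced by $p\,\mathrm{lcm}(m,r)$, not by $pmr$. The correction does not alter (5) or the value of the bound in (7).

SHG call $\hat p$ *virtually consistent* because $\tau(p)\to1$ as $p\to\infty$. The next result gives an explicit rate.

**Corollary 1.** *Under the conditions of Theorem 1, $1-\tau(p)\le\rho^p/(1-\rho^p)$, where $\rho=\sqrt{2/e}$.*

SHG also remark, without proof, that normality can be relaxed. Our argument gives the following version at little extra cost.

**Corollary 2.** *Theorem 1 remains true for iid errors with mean 0, variance $\sigma^2>0$, and $E|\varepsilon_1|^{4+\delta}<\infty$ for some $\delta>0$.*

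## 4. CONCLUDING REMARKS

The limit law of $\hat p$ follows from tightness and the behavior of the criterion at fixed candidates. The arithmetic of the mean sequence enters only through the fact that a fixed wrong period has unbounded bias, and no rate is needed. In practice SHG start from $M_n=n/2$ or $n/3$. These choices lie outside their theorem but are covered by Theorem 1 above.

## APPENDIX: PROOFS OF THEOREM 1 AND ITS COROLLARIES

Rescaling the data does not change $\hat p$, so take $\sigma=1$. Put

$$T=\|\varepsilon\|^2,\qquad D(q)=n\,\mathrm{CV}(q)-T.$$

Then $\hat p$ minimizes $D$, and $T/n\to1$ in probability. Dependence on $n$ is suppressed in the notation.

**Lemma 1.**

(a) *For every $q\le n/2$,*

$$D(q)\ge(2+q/n)\,(qT/n-0.9X_q),$$

*where $X_q$ is the squared length of the projection of $\varepsilon$ onto a nonrandom subspace of dimension at most $q+1$.*

(b) *If $q$ is a fixed multiple of $p$, then $D(q)=2q-\|P_q\varepsilon\|^2+o_P(1)$.*

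(c) *If $q$ is fixed and not a multiple of $p$, then $D(q)\to\infty$ in probability.*

*Proof.* Write $\mu-P_q\mu=bu$, where $b=\|\mu-P_q\mu\|$ and $u=0$ if $b=0$. Put $\xi=\langle u,\varepsilon\rangle$ and $X_q=\|P_q\varepsilon\|^2+\xi^2$. Since $u$ is zero or a unit vector orthogonal to the range of $P_q$, the variable $X_q$ has the stated form. In particular, $EX_q\le q+1$. Expanding $R_q=\|bu+(\varepsilon-P_q\varepsilon)\|^2$ and completing the square gives

$$R_q=T-X_q+(b+\xi)^2. \tag{A.1}$$

(a) Let $x=q/n\le1/2$. By (2) and (A.1),

$$D(q)\ge(1+x)^2(T-X_q)-T=(2+x)\,xT-(1+x)^2X_q.$$

Now use $(1+x)^2\le0.9(2+x)$, which is the inequality $(x-0.5)(x+1.6)\le0$.

(b) Here $b=\xi=0$, so $R_q=T-\|P_q\varepsilon\|^2$ and $R_q/n\to1$ in probability. Substitute in (3).

(c) The integer $q$ is not a period of the mean sequence, for otherwise its remainder modulo $p$ would be a period smaller than $p$. Hence $\mu_s\ne\mu_{s+q}$ for some $s$. These two values recur at the times $s+\ell pq$ and $s+q+\ell pq$, $\ell=0,1,\ldots$, all of which lie in one stack. The sum of squared deviations of $\mu$ from its average in that stack therefore diverges, so $b\to\infty$. By (2) and (A.1), $D(q)\ge(b+\xi)^2-X_q$, and $\xi^2\le X_q=O_P(1)$. ∎

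*Proof of Theorem 1.*

*Step 1: $\hat p$ is bounded in probability.* Fix $K\ge25p$. Suppose that $T\ge0.99n$ and that $X_q\le1.05q$ for all $K<q\le M_n$. Lemma 1(a) then gives, for all these $q$,

$$D(q)\ge2(0.99-0.945)q>2.25p.$$

By Lemma 1(b), $D(p)\le2.25p$ with probability tending to 1. Consequently,

$$\limsup_{n\to\infty}P(\hat p>K)\le\eta_K:=\sum_{q>K}P(\chi^2_{q+1}>1.05q). \tag{A.2}$$

Since $E(\chi^2_d-d)^4=12d(d+4)$, Markov's inequality shows that the terms of this series are $O(q^{-2})$. Thus $\eta_K\to0$ as $K\to\infty$.

For each of the finitely many nonmultiples $q\le K$, parts (b) and (c) of Lemma 1 give $P(\hat p=q)\le P(D(q)\le D(p))+o(1)\to0$. The probability in (5) therefore has upper limit at most $\eta_K$ for every $K\ge25p$. This proves (5).

*Step 2: Finitely many multiples.* Define

$$U_{m,i}=k_{mp,i}^{-1/2}\sum_{t\in I_{mp,i}}\varepsilon_t,\qquad\text{so that}\qquad\|P_{mp}\varepsilon\|^2=\sum_{i=1}^{mp}U_{m,i}^2.$$

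These variables are jointly Gaussian with mean 0 and

$$\mathrm{cov}(U_{m,i},U_{r,i'})=\frac{|I_{mp,i}\cap I_{rp,i'}|}{\sqrt{k_{mp,i}\,k_{rp,i'}}}.$$

Let $g=\gcd(m,r)$. By the Chinese remainder theorem, the intersection is empty unless $pg$ divides $i-i'$. In that case it is a single residue class modulo $pmr/g$ and has $ng/(pmr)+O(1)$ elements. The denominator is asymptotic to $n/(p\sqrt{mr})$, so the covariances converge to (4).

It follows that (4) is nonnegative definite, so the family $\{Z_{m,i}\}$ exists, and that the finite-dimensional distributions of $\{U_{m,i}\}$ converge to those of $\{Z_{m,i}\}$. Put $L_m=2pm-S_m$. By Lemma 1(b), for each fixed $J$,

$$\bigl(D(p),D(2p),\ldots,D(Jp)\bigr)\to(L_1,\ldots,L_J)\quad\text{in distribution.} \tag{A.3}$$

The limit has no ties. Indeed, a finite Gaussian vector with mean 0 is a linear image of a standard normal vector. For $m\ne j$, the difference $L_m-L_j$ is thus a polynomial in independent standard normal variables with constant term $2p(m-j)\ne0$. The zero set of a nonzero polynomial has Lebesgue measure 0, so $P(L_m=L_j)=0$.

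*Step 3: Passage to the limit.* Fix $J\ge\max(j,25)$, and take $n$ so large that $M_n\ge Jp$. If $\hat p=jp$, then $D(jp)\le D(mp)$ for all $m\le J$. Conversely, if these inequalities are strict for $m\ne j$, then $\hat p$ equals $jp$, exceeds $Jp$, or is not a multiple of $p$. By (A.3) and the absence of ties, the weak and the strict systems of inequalities both have limiting probability

$$\pi_J=P(L_j\le L_m\text{ for all }m\le J).$$

Together with (A.2) and (5), this yields

$$\pi_J-\eta_{Jp}\le\liminf_{n\to\infty}P(\hat p=jp)\le\limsup_{n\to\infty}P(\hat p=jp)\le\pi_J.$$

As $J\to\infty$, $\eta_{Jp}\to0$ and $\pi_J$ decreases to the right side of (6). This proves (6). Finally, (7) follows from (6) with $j=1$ by the union bound, using $S_1\ge0$ in the terms with $m\ge3$. ∎

*Proof of Corollary 1.* For $m\ge2$, the matrix $P_{mp}-P_p$ is an orthogonal projection of rank $p(m-1)$. Hence $\|P_{mp}\varepsilon\|^2-\|P_p\varepsilon\|^2$ is $\chi^2_{p(m-1)}$, and by Step 2 so is $S_m-S_1$. Also, $P(\chi^2_d>2d)\le e^{-d/2}Ee^{\chi^2_d/4}=\rho^d$. The union bound in (6) gives $1-\tau(p)\le\sum_{m\ge2}\rho^{p(m-1)}=\rho^p/(1-\rho^p)$. ∎

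*Proof of Corollary 2.* Normality of the errors was used in only two places in the proof of Theorem 1.

The first is the summable bound on $P(X_q>1.05q)$ in (A.2). Whittle (1960, Theorem 2) showed that, for iid mean-zero errors with $E|\varepsilon_1|^{2s}<\infty$, $s\ge2$, and any real symmetric matrix $H$,

$$E\bigl|\varepsilon^\top H\varepsilon-E(\varepsilon^\top H\varepsilon)\bigr|^s\le C\,(\mathrm{tr}\,H^2)^{s/2},$$

where $C$ depends only on $s$ and the error distribution. Take $s=2+\delta/2$, and let $H$ be the projection defining $X_q$. Markov's inequality gives $P(X_q>1.05q)=O(q^{-s/2})$ uniformly in $n$, and this is summable.

The second is the convergence of $\{U_{m,i}\}$ in Step 2. The covariances are unchanged, and any fixed linear combination of these variables is a weighted sum of the errors with weights uniformly $O(n^{-1/2})$. The Lindeberg theorem and the Cramér–Wold device give the same Gaussian limit. ∎
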